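# Feature Selection for Large-Margin and Finite Kernel Models in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many features a dependence-based selector must examine jointly. Suppose that bounded labels are governed by a Gaussian or Laplace product kernel on $t$ unknown features out of $d$, with unknown bandwidths, and let the features have any distribution. We consider two models: classes separated with margin $1/B$, and regression functions given by $s$ kernel terms whose absolute coefficients sum to at most $B$. In both, blocks of $r=\mathrm{polylog}(stB/\varepsilon)$ features suffice. Forward selection over such blocks, using the Hilbert-Schmidt Independence Criterion, comes within $\varepsilon$ of the optimal squared error. It selects $e^{O(r^2)}$ features from $e^{O(r^2)}\log d$ observations and runs in quasi-polynomial time. Blocks of logarithmic size are necessary. Without an assumption on the labels, competing with a kernel machine of fixed norm at fixed accuracy takes blocks of size $\Theta(\sqrt t)$.

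**Keywords:** kernel methods, feature selection, Hilbert-Schmidt independence criterion, interactions, polynomial approximation, distribution-free learning

## 1. Introduction

Consider independent observations of a pair $(X,Y)$, where $X\in\mathbb R^d$ holds the features and $Y\in[-1,1]$ is a label. Suppose that a kernel machine would predict $Y$ well if we told it which $t$ features to use and how to scale them. We would like to do equally well without being told, and without trying all $\binom dt$ subsets.

Song et al. (2012) proposed to choose features by greedily maximizing the Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005). They showed that the criterion detects dependence and is concentrated. They gave no guarantee for the greedy search with general nonlinear kernels, and two obstacles stand in the way of one. First, even an exact maximizer of HSIC can omit necessary features (Liu and Ruan, 2024). Second, the label may be independent of every proper subset of the $t$ relevant features, as for an XOR of order $t$. This suggests that exhaustive search is unavoidable.

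An XOR of order $t$, however, is also hard for a Gaussian kernel machine that knows the right features, because its margin is exponentially small. The question is whether a problem that is *easy* for the informed machine can hide its dependence from all small sets of features. We show that in two standard models it cannot, whatever the distribution of $X$.

### 1.1 Models for the Labels

Throughout, $k$ is a positive definite Borel kernel of the form
$$k(x,x')=\exp\Big(-\sum_{l\in S}\rho_l(x_l,x'_l)^2\Big),\qquad |S|=t. \tag{1}$$
Each $\rho_l$ is a pseudo-metric on $\mathbb R$, and $\rho_l(z,u)$ does not decrease as $u$ moves away from $z$ in either direction. The choices $\rho_l^2=\sigma_l(x_l-x_l')^2$ and $\rho_l^2=\sigma_l|x_l-x_l'|$ give Gaussian and Laplace kernels. Neither $S$ nor the $\rho_l$ are known to the selector.

Write $\eta(x)=\mathbb E[Y\mid X=x]$, let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $k$, and let $B\ge1$. Each model below has an arbitrary offset $b\in\mathbb R$ and a benchmark predictor $f^*$.

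**A (Large margin).** There is an $f$ with $\|f\|\le B$ such that, almost surely, $|f(X)+b|\ge1$ and $\eta(X)=\beta\,\mathrm{sign}(f(X)+b)$ for a constant $\beta\in(0,1]$. This covers separable classes, with or without uniformly random label flips. Here $f^*=\eta$.

**B (Finite expansion).** We have $\eta=b+\sum_{i=1}^s\alpha_ik(z_i,\cdot)$, with unknown centers $z_i$ and $\sum_i|\alpha_i|\le B$. The noise is otherwise arbitrary. Here $f^*=\eta$.

**C (No assumption).** The pair $(X,Y)$ is arbitrary, and $f^*=f+b$ for any $f$ with $\|f\|\le B$.

None of the models requires the features to be independent, to be bounded or to have a density.

### 1.2 Selection by Blocks

For an accuracy $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $c$, define the block size
$$r=\begin{cases}\lceil c\log^{11}(2tB/\varepsilon)\rceil&\text{in Model A},\\ \lceil c\log^{11}(2stB/\varepsilon)\rceil&\text{in Model B},\\ \lceil c\sqrt t\,\log(2B/\varepsilon)\rceil&\text{in Model C}.\end{cases} \tag{2}$$
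Our algorithm repeatedly maximizes HSIC over sets of at most $r$ features, within the level sets of its current prediction. From $m=e^{O(r^2)}\log(d/\delta)$ observations, and in time $d^r\,\mathrm{poly}(m)$, it returns a set $T$ of $e^{O(r^2)}$ features and a function $h$ of $X_T$. With probability at least $1-\delta$,
$$\mathbb E(Y-h(X))^2\le\mathbb E(Y-f^*(X))^2+\varepsilon. \tag{3}$$
If the features outside $S$ are independent of $(X_S,Y)$, then also $T\subseteq S$.

Models A and B are the main cases. There the running time is quasi-polynomial in all parameters, even for $t=d$. The bound for Model C uses standard approximation theory and is included for comparison. These results are asymptotic. We have not optimized the exponent 11, and we do not claim that the resulting block sizes are practical.

Section 2 defines the criterion. Section 3 proves the approximation theorem on which everything rests, and Section 4 deduces that dependence is visible in small blocks. Section 5 analyzes the algorithm. Section 6 gives lower bounds on the block size, and Section 7 discusses earlier work.

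## 2. Measures of Dependence

Since the bandwidths in (1) are unknown, we measure dependence with a kernel that needs none.

### 2.1 HSIC with a Rank Kernel

Let $Q$ be a distribution of $(X,Y)$, which may be an empirical one. For $A\subseteq\{1,\dots,d\}$, let $\nu_A$ be the product of the marginal laws $\nu_l$ of $X_l$, $l\in A$. Define
$$\kappa_A(x,x')=\prod_{l\in A}\nu_l\big([\max(x_l,x_l'),\infty)\big)=\int 1\{x_A\le\theta\}\,1\{x'_A\le\theta\}\,d\nu_A(\theta).$$
With $\kappa_A$ on the features and the linear kernel on the labels, HSIC equals
$$\mathrm{HSIC}_Q(A)=\int\mathrm{Cov}_Q\big(Y,1\{X_A\le\theta\}\big)^2\,d\nu_A(\theta). \tag{4}$$
Integrals of this type go back to Blum et al. (1961). For $n$ observations, (4) is the usual biased estimate $n^{-2}\,\mathrm{tr}\,\mathbf{KHLH}$, where $\mathbf K,\mathbf L$ are the kernel matrices and $\mathbf H$ is the centering matrix. It takes $O(|A|n^2)$ operations.

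### 2.2 HSIC Detects Orthants

A *lower set* is an open or closed half-line extending to $-\infty$, the whole line, or the empty set. An *orthant of order $r$* is a set $O=\{x:x_l\in I_l\text{ for all }l\in A\}$, where $|A|\le r$ and the $I_l$ are lower sets. We write
$$\gamma_r(Q)=\sup_O|\mathrm{Cov}_Q(Y,1_O(X))|,$$
with the supremum taken over orthants of order $r$.

**Lemma 1 (Orthants and HSIC)** *Suppose an orthant $O$ on the features $A$, with $|A|\le r$, satisfies $|\mathrm{Cov}_Q(Y,1_O)|\ge\gamma>0$. Then $\mathrm{HSIC}_Q(A)\ge(\gamma/4r)^{r+2}$.*

**Proof** Put $a=\gamma/4r$. Since $|Y-\mathbb EY|\le2$, we have $\nu_l(I_l)\ge Q(O)\ge\gamma/2\ge a$. Let
$$\Theta_l=\{\theta\in I_l:\nu_l(I_l\cap(\theta,\infty))\le a\}.$$
Either $\Theta_l=I_l$, or $\Theta_l$ is a decreasing limit of sets $I_l\cap(\theta,\infty)$ of mass greater than $a$. In both cases $\nu_l(\Theta_l)\ge a$.

For $\theta\in\prod_l\Theta_l$, the events $\{X_A\le\theta\}$ and $O$ differ by probability at most $ra=\gamma/4$. The covariance in (4) is therefore at least $\gamma/2$ in absolute value on a set of $\nu_A$-measure at least $a^r$. ■

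### 2.3 Functions of Low Order

Let $\mathcal P(r,W)$ consist of the functions $x\mapsto W\,\mathbb E[\xi1_O(x)]$, where $\xi\in[-1,1]$ is a random number and $O$ is a random orthant of order $r$. We call $r$ the *order* and $W$ the *weight*. For $F\in\mathcal P(r,W)$,
$$|\mathrm{Cov}_Q(Y,F(X))|\le W\gamma_r(Q). \tag{5}$$
Under addition, weights add and the order is the larger of the two. Under multiplication, weights multiply and orders add, as we see by intersecting independent random orthants.

Our building blocks are functions $u:\mathbb R\to[0,1]$ of one feature that are nonincreasing to the left of some point and nondecreasing to its right. They belong to $\mathcal P(1,3)$. Indeed, $u=1-\int_0^11\{u\le a\}\,da$, and each set $\{u\le a\}$ is the difference of two nested lower sets.

## 3. Low Order Approximation of Kernels

A kernel term $k(z,\cdot)$ can resemble a conjunction of $t$ conditions. Approximating it everywhere may therefore require order $\sqrt t$, as Section 6 shows. We ask for less. Our approximation will be accurate near $s$ prescribed centers $z_1,\dots,z_s$. Elsewhere its error may be large, provided that another function of low order bounds it.

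For a radius $R\ge1$, put $\bar\rho_l=\min(\rho_l,R)$ and
$$D(x,x')=\Big(\sum_{l\in S}\bar\rho_l(x_l,x'_l)^2\Big)^{1/2}.$$
This is a pseudo-metric, and $D^2\le tR^2$. If truncation affects no coordinate, then $e^{-D^2}=k$. Otherwise $D\ge R$. Hence
$$k\le e^{-D^2}\le k+e^{-R^2}. \tag{6}$$

### 3.1 Approximation Near One Center

We use the following result (Sachdeva and Vishnoi, 2014, Theorem 4.1). For $V\ge\Lambda\ge1$, some polynomial of degree $O(\sqrt{V\Lambda})$ approximates $e^{-u}$ on $[0,V]$ with uniform error at most $e^{-\Lambda}$.

**Lemma 2 (Exponential with an Error Bound)** *For $V\ge\Lambda\ge1$ there are integers $n\le N=O(\sqrt{V\Lambda})$ and a polynomial $p(u)=\sum_{j=0}^nc_j(u/V-1)^j$, with $\sum_j|c_j|\le6\cdot3^n$, such that*
$$|e^{-u}-p(u)|\le e^{-\Lambda}\big(1+(u/V)^N\big)\qquad\text{for all }u\ge0.$$

**Proof** Apply the cited result on $[0,2V]$. There $|p|\le2$, so the Chebyshev coefficients of $p$ in the variable $u/V-1$ are at most 4 in absolute value. By the three-term recurrence, the absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. This gives the bound on $\sum_j|c_j|$.

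For $u\ge2V$, the error is consequently at most $7\cdot3^n(u/V)^n$. This is at most $e^{-\Lambda}(u/V)^N$ for $N=3n+3+\lceil2\Lambda\rceil$. ■

### 3.2 Suppressing Distant Centers

The function $p(D(z,x)^2)$ can be very large when $x$ lies near a center far from $z$. We multiply it by a cutoff that is tiny near all such centers. Using one factor per center would give order at least $s$. The next lemma needs only polylogarithmically many factors.

**Lemma 3 (Cutoff)** *Let $z$ be one of $z_1,\dots,z_s$. Put $J=\lceil\log_22s\rceil$ and $H=\exp(64J^3)$. There is a function $C\in\mathcal P(r_0,e^{O(r_0)})$, with $r_0=O(J^4(R^2+J^3))$, such that*

1. *$0\le C(x)\le H$ for all $x$;*
2. *$|C(x)-1|\le e^{-R^2}$ if $D(x,z)\le R$;*
3. *$C(x)\le e^{-R^2}$ if $D(x,z_i)\le R$ for some $i$ with $D(z,z_i)\ge8JR$.*

**Proof** Let $I=\{i:D(z,z_i)\ge8JR\}$ and $\omega=1/(8J)$. If $I$ is empty, take $C=1$.

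*Scores.* For $j\in I$, write $v_{jl}=\bar\rho_l(z_l,z_{jl})$ and define
$$a_j(x)=\frac1{D(z,z_j)^2}\sum_{l\in S}v_{jl}\min\{\bar\rho_l(z_l,x_l),v_{jl}\}.$$
This is a convex combination of the building blocks of Section 2.3. Thus $a_j\in\mathcal P(1,3)$ and $0\le a_j\le1$. Moreover $a_j(z)=0$ and $a_j(z_j)=1$. The triangle and Cauchy-Schwarz inequalities give
$$|a_j(x)-a_j(x')|\le\frac{D(x,x')}{D(z,z_j)}\le\omega\qquad\text{if }D(x,x')\le R. \tag{7}$$
Near any center, therefore, *all* the scores are known to within $\omega$.

*Isolation.* Set $\tau_q=4\omega q$ for $q=0,\dots,2J$, so that $\tau_{2J}=1$. A *trial* is a pair $(q,U)$ with $0\le q<2J$ and $U\subseteq I$. It *isolates* $i\in I$ if exactly one $j\in U$ has $a_j(z_i)\ge\tau_q$, and this $j$ also has $a_j(z_i)\ge\tau_{q+1}$.

Draw a trial as follows. Choose $q$ uniformly, choose $\pi$ uniformly from $\{2^{-1},\dots,2^{-J}\}$, and include each $j\in I$ in $U$ independently with probability $\pi$.

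Fix $i\in I$, and let $n_q$ count the $j\in I$ with $a_j(z_i)\ge\tau_q$. These counts are nonincreasing, with $n_0\le s$ and $n_{2J}\ge1$. Fewer than $J$ values of $q$ can therefore have $n_q>2n_{q+1}$. So with probability at least $1/2$ we have $n_{q+1}\ge n_q/2$. Given $q$, with probability $1/J$ we have $1/4<\pi n_q\le1/2$. When both hold, the trial isolates $i$ with probability
$$n_{q+1}\pi(1-\pi)^{n_q-1}\ge\tfrac18\cdot\tfrac12.$$
One trial thus isolates $i$ with probability at least $1/(32J)$. All of $M=32J^2$ independent trials fail to do so with probability at most $e^{-J}\le1/(2s)$. By a union bound, we can fix trials $(q_1,U_1),\dots,(q_M,U_M)$ such that every $i\in I$ is isolated by at least one.

*Gates.* Let $\chi=e^{-R^2}/H$ and $L=\lceil32J^2\log(1/\chi)\rceil$. Consider the polynomial
$$G_q(a)=\Pr\{\mathrm{Binomial}(L,a)\ge L(\tau_q+2\omega)\}.$$
It maps $[0,1]$ into itself. Since $e^{-2L\omega^2}\le\chi$, Hoeffding's inequality gives
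$$G_q(a)\le\chi\ \text{ if }a\le\tau_q+\omega,\qquad G_q(a)\ge1-\chi\ \text{ if }a\ge\tau_{q+1}-\omega. \tag{8}$$
Expanding the binomial sum, and using $1-a_j\in\mathcal P(1,4)$, shows that $G_q(a_j)\in\mathcal P(L,7^L)$.

*The cutoff.* Define
$$C(x)=\prod_{e=1}^M\Big(1-\sum_{j\in U_e}G_{q_e}(a_j(x))\Big)^2.$$
It has order $r_0=2ML$ and weight $(1+s7^L)^{2M}=e^{O(r_0)}$. Each bracket is at most $s$ in absolute value, so $C\le s^{2M}\le H$.

If $D(x,z)\le R$, all scores are at most $\omega$ by (7). Every bracket then lies in $[1-s\chi,1]$, and $|C(x)-1|\le2Ms\chi\le e^{-R^2}$.

If $D(x,z_i)\le R$ with $i\in I$, consider a trial that isolates $i$. By (7) and (8), one of its gates is at least $1-\chi$ and all the others are at most $\chi$. Its bracket is at most $s\chi$ in absolute value. Hence $C(x)\le\chi^2s^{2M}\le e^{-R^2}$. ■

### 3.3 Approximation Near All Centers

Write $\bar k(x)=\max_{i\le s}k(z_i,x)$.

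**Theorem 4 (Approximation with an Error Certificate)** *Let $k$ have the form (1), let $z_1,\dots,z_s$ be arbitrary, and let $\zeta\in(0,1/2]$. For each $i$ there are $P_i,Z_i\in\mathcal P(r_1,e^{r_1})$, with $r_1=O(\log^{11}(2st/\zeta))$, such that for all $x\in\mathbb R^d$,*
$$|k(z_i,x)-P_i(x)|\le Z_i(x)\qquad\text{and}\qquad Z_i(x)\,\bar k(x)\le\zeta. \tag{9}$$

**Proof** Let $\ell=\log(2st/\zeta)$, take $J,H$ as in Lemma 3, and set $\Lambda=\log(4H/\zeta)=O(\ell^3)$.

We first choose $R$. For any $R\ge\sqrt\Lambda$, Lemma 2 with $V=(8J+1)^2R^2$ gives $N\le c_0JR\sqrt\Lambda$, where $c_0$ is an absolute constant. This bound is only linear in $R$, so the choice $R=\max(1,c_0J\log t)\sqrt\Lambda$ ensures
$$R^2\ge\Lambda,\qquad t^N\le e^{R^2},\qquad R^2=O(\ell^7). \tag{10}$$
Take the cutoff $C$ for $z=z_i$, write $u(x)=D(z,x)^2$, and define
$$P_i=C\,p(u),\qquad Z_i=\frac\zeta2+e^{-\Lambda}C\,\big(1+(u/V)^N\big).$$
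Note that $u/V\le t$ and $u/V\in\mathcal P(1,3t)$. By Lemmas 2 and 3, both functions have order $O(\ell^{11})$ and weight $e^{O(\ell^{11})}$.

For the first part of (9), we use
$$|k(z,\cdot)-P_i|\le|k(z,\cdot)-e^{-u}|+|1-C|\,e^{-u}+C\,|e^{-u}-p(u)|.$$
The first term is at most $e^{-R^2}$, by (6). The second is at most $e^{-R^2}$ when $u\le R^2$, and at most $He^{-R^2}$ otherwise. Each is thus at most $He^{-\Lambda}=\zeta/4$. Lemma 2 bounds the third term, and the total is at most $Z_i$.

For the second part of (9), we distinguish three cases.

- *The point $x$ is within distance $R$ of a center $z_j$ with $D(z,z_j)<8JR$.* Then $u\le V$, so $Z_i\le\zeta/2+2He^{-\Lambda}=\zeta$.
- *It is within distance $R$ of a center $z_j$ with $D(z,z_j)\ge8JR$.* Then $C\le e^{-R^2}$, so by (10), $Z_i\le\zeta/2+2e^{-\Lambda}e^{-R^2}t^N\le\zeta$.
- *It is farther than $R$ from every center.* Then $\bar k\le e^{-R^2}$ by (6), while $Z_i\le\zeta/2+2He^{-\Lambda}t^N\le\zeta t^N$. By (10), the product is at most $\zeta$.

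Since $\bar k\le1$, the claim holds in each case. ■

## 4. Dependence Is Visible in Small Blocks

Far from the centers, a kernel expansion is close to its offset. We can use the certificate $Z_i$ to push the approximation in the direction indicated by that offset, so that its errors do no harm.

For a distribution $Q$, let
$$\Gamma(Q)=\mathrm{Var}_Q(Y)-\mathbb E_Q(Y-f^*(X))^2.$$
This is the advantage of the benchmark over the best constant prediction.

**Theorem 5 (Small Blocks Suffice)** *Assume Model A, B or C, and let $r$ be given by (2). Let $Q$ be the law of $(X,Y)$ conditioned on any event of positive probability determined by $X$. Then*
$$\Gamma(Q)\le\varepsilon/4+e^r\gamma_r(Q). \tag{11}$$
*In particular, if $\Gamma(Q)\ge\varepsilon/2$, some set $A$ of at most $r$ features has $\mathrm{HSIC}_Q(A)\ge e^{-O(r^2)}$.*

**Proof** All expectations are under $Q$, and $\mu=\mathbb EY$. Conditioning leaves $\eta$ unchanged. In Models A and B we therefore have $\Gamma(Q)=\mathbb E(\eta-\mu)^2$. For bounded $F$ we also have $\mathrm{Cov}(Y,F)=\mathbb E[(\eta-\mu)F]$.

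*Model A.* Let $y(x)=\mathrm{sign}(f(x)+b)$ on the set $\{|f+b|\ge1\}$, which has full measure. If $y$ is constant on this set, then $\Gamma(Q)=0$. Otherwise $|b|\le B$, because $|f|\le B$.

We obtain a short expansion by the perceptron argument (Novikoff, 1962). Start from $w=0$. While some $z$ in this set has $y(z)w(z)<1$, add $y(z)(k(z,\cdot)+1)$ to $w$. Regard $w$ as a pair consisting of a function and an offset. Each update raises its squared norm by at most 4, and its inner product with $(f,b)$ by at least 1. Since $(f,b)$ has squared norm at most $2B^2$, the process stops after $s\le8B^2$ updates. This yields
$$w=b'+\sum_{i=1}^sy(z_i)k(z_i,\cdot),\qquad y(X)w(X)\ge1\ \text{ almost surely}.$$

After changing all signs if necessary, we may assume $b'\le0$. Apply Theorem 4 with $\zeta=1/(4s^2)$, and set
$$Z=\sum_iZ_i,\qquad F=b'+\sum_iy(z_i)P_i-Z.$$
Then $w-2Z\le F\le w$. Where $y=-1$, this gives $F\le-1$. Where $y=1$, the kernel sum in $w$ is at least 1, so $\bar k\ge1/s$. It follows that $Z\le s^2\zeta=1/4$ and $F\ge1/2$.

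Thus $yF\ge1/2$ almost surely. Since $\eta=\beta y$ and $|\mu|\le\beta$, we have $\eta-\mu=y\,|\eta-\mu|$. Therefore
$$\mathrm{Cov}(Y,F)\ge\tfrac12\mathbb E|\eta-\mu|\ge\tfrac14\Gamma(Q).$$
Now (5) gives (11), provided that $c$ in (2) is large enough.

*Model B.* After changing all signs if necessary, we may assume $b\le\mu$. Apply Theorem 4 with $\zeta=\varepsilon/(8B^2)$, and set
$$Z=\sum_i|\alpha_i|Z_i,\qquad F=b-\mu+\sum_i\alpha_iP_i-Z.$$
Then $F=\eta-\mu-E$ with $0\le E\le2Z$. Moreover $\eta-\mu\le\eta-b\le B\bar k$. Hence, at every point,
$$(\eta-\mu)F\ge(\eta-\mu)^2-2B\bar kZ\ge(\eta-\mu)^2-2B^2\zeta.$$
Taking expectations gives $\Gamma(Q)\le\varepsilon/4+\mathrm{Cov}(Y,F)$, and (5) again gives (11).

*Model C.* We have $\mathbb E(Y-f^*)^2\ge\mathrm{Var}(Y-f)$. Therefore $\Gamma(Q)\le2\,\mathrm{Cov}(Y,f)\le2B\|g\|$, where $g(z)=\mathrm{Cov}(Y,k(z,X))$. Also
$$\|g\|^2=\mathbb E[(Y-\mu)g(X)]\le\sup_z|g(z)|.$$
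Put $\zeta=\varepsilon^2/(64B^2)$, $R^2=\Lambda=\log(3/\zeta)$ and $V=t\Lambda$. By (6) and Lemma 2, $p(D(z,\cdot)^2)$ is uniformly within $\zeta$ of $k(z,\cdot)$. It has order $n=O(\sqrt t\,\Lambda)$ and weight at most $6\cdot12^n$. Consequently
$$\Gamma(Q)\le\frac\varepsilon8+\frac{8B^2}\varepsilon\|g\|^2\le\frac\varepsilon4+\frac{48B^2\,12^n}\varepsilon\,\gamma_r(Q),$$
which implies (11).

The last assertion follows from (11) and Lemma 1. ■

## 5. Feature Selection via Blocks

Theorem 5 holds after any conditioning on the features. We may therefore divide the data into *strata* according to the current prediction, and seek the remaining dependence within each stratum. Set
$$\lambda=\Big(\frac{\varepsilon}{32re^r}\Big)^{r+2},\qquad\frac1\Delta=\Big\lceil\frac{700r}{\varepsilon\lambda}\Big\rceil,\qquad n=\Big\lceil\frac{c'r}{\Delta^4}\log\frac d{\Delta\delta}\Big\rceil,$$
where $c'$ is a sufficiently large absolute constant. Since $r\ge\log(1/\varepsilon)$, we have $1/\Delta=e^{O(r^2)}$. Let $[a]_\Delta$ denote a multiple of $\Delta$ in $[-1,1]$ nearest to $a$.

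### 5.1 Forward Selection Using HSIC Within Strata

> **Algorithm 1**
>
> **Input:** a block size $r$, an accuracy $\varepsilon$, a failure probability $\delta\in(0,1)$.
> **Output:** a feature set $T$ and a predictor $h$.
>
> 1. Set $T\leftarrow\emptyset$ and $h\leftarrow0$.
> 2. Repeat $1/\Delta$ times: draw $n$ fresh observations, and perform steps 3 to 5 simultaneously for all strata $\{h=v\}$ that contain at least $n\Delta^2/2$ of them.
> 3. Let $\hat Q$ be the empirical distribution in the stratum, with label mean $\hat\mu$. Choose $A$ to maximize $\mathrm{HSIC}_{\hat Q}(A)-3\Delta|A|$ over $|A|\le r$.
> 4. With $\kappa_A$ computed from $\hat Q$, let $g(x)=\mathbb E_{\hat Q}[(Y-\hat\mu)\kappa_A(X,x)]$.
> 5. Replace $h$ by $[\hat\mu+g]_\Delta$ on the stratum, and set $T\leftarrow T\cup A$.

The algorithm only compares values of the same feature. It needs no bandwidths, and its output $T$ is invariant under strictly increasing transformations of the features.

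### 5.2 Guarantee and Time Complexity

**Theorem 6 (Distribution-Free Feature Selection)** *Assume Model A, B or C, and run Algorithm 1 with $r$ as in (2). It uses $m=e^{O(r^2)}\log(d/\delta)$ observations and $d^r\mathrm{poly}(m)$ operations. It returns a set $T$ with $|T|\le e^{O(r^2)}$ and a predictor $h$ that depends only on $X_T$. With probability at least $1-\delta$, the following hold.*

1. *$\mathbb E(Y-h(X))^2\le\mathbb E(Y-f^*(X))^2+\varepsilon$.*
2. *If $X_{S^c}$ is independent of $(X_S,Y)$, then $T\subseteq S$.*

**Proof** There are $1/\Delta$ rounds, each with at most $3/\Delta$ strata. Thus $m=n/\Delta$ and $|T|\le3r/\Delta^2$. Each maximization examines at most $d^r+1$ sets. Evaluating the current predictor at a point takes $\mathrm{poly}(m)$ operations. This proves the resource bounds.

*Concentration.* Fix a round and condition on the past. By a Chernoff bound, a stratum of probability at least $\Delta^2$ is skipped with probability at most $e^{-n\Delta^2/8}$. Given the stratum counts, the observations in each stratum are independent draws from its conditional law $Q$.

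Orthants of order $r$ cut out at most $(d(n'+1))^r$ subsets of $n'$ points. We apply the Vapnik-Chervonenkis inequality to the functions $1_O$ and $Y1_O$ (Devroye et al., 1996, Chapter 12), and take a union bound over rounds and strata. With probability at least $1-\delta$, in every round:

- the skipped strata have total probability at most $3\Delta$;
- in each processed stratum, $|\hat\mu-\mu|\le\Delta$, where $\mu=\mathbb E_QY$;
- in each processed stratum, the covariances of $Y$ with $1_O$ under $Q$ and $\hat Q$ differ by at most $\Delta$, for all orthants $O$ of order $r$.

We work on this event from now on.

*One stratum.* Let $c_A(\theta)$ and $\hat c_A(\theta)$ be the covariances in (4) under $Q$ and $\hat Q$. Both are at most $1/2$ in absolute value. For the selected set $A$, write $\hat H=\mathrm{HSIC}_{\hat Q}(A)$. Then
$$g(x)=\int\hat c_A(\theta)\,1\{x_A\le\theta\}\,d\hat\nu_A(\theta).$$
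Hence $|g|\le1/2$, and $g^2\le\hat H$ by Jensen's inequality. Also
$$\mathbb E_Q[(Y-\mu)g]=\int\hat c_Ac_A\,d\hat\nu_A\ge\hat H-\Delta/2.$$
It follows that $\mathbb E_Q(Y-\mu-g)^2\le\mathrm{Var}_Q(Y)-\hat H+\Delta$. Replacing $\mu$ by $\hat\mu$ adds at most $2\Delta$. Clipping to $[-1,1]$ adds nothing, and rounding adds at most $2\Delta$. The updated predictor $h'$ therefore satisfies
$$\mathbb E_Q(Y-h')^2\le\mathrm{Var}_Q(Y)-\hat H+5\Delta. \tag{12}$$

Suppose that $\Gamma(Q)\ge\varepsilon/2$. Theorem 5 gives $\gamma_r(Q)\ge\varepsilon e^{-r}/4$. Some orthant then has empirical covariance at least $\varepsilon e^{-r}/8$ in absolute value. By Lemma 1, some set of at most $r$ features has empirical HSIC at least $\lambda$. Step 3 therefore ensures
$$\hat H\ge\lambda-3r\Delta\ge\lambda/2. \tag{13}$$

*One round.* Define the excess error $\mathcal E(h)=\mathbb E(Y-h)^2-\mathbb E(Y-f^*)^2$. Let $\bar\Gamma$ be the average of $\Gamma(Q)$ over the strata, weighted by their probabilities. Since $h$ is constant on each stratum, $\bar\Gamma\le\mathcal E(h)$.

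The squared loss is at most 4 on skipped strata. Together with (12), this gives $\mathcal E(h')\le\bar\Gamma+17\Delta$. If $\bar\Gamma<3\varepsilon/4$, then $\mathcal E(h')\le\varepsilon$.

Otherwise, because $\Gamma\le1$, the strata with $\Gamma\ge\varepsilon/2$ have total probability at least $\varepsilon/4$. Those among them that are processed have total probability at least $\varepsilon/4-3\Delta\ge\varepsilon/8$. By (12) and (13),
$$\mathcal E(h')\le\bar\Gamma+17\Delta-\varepsilon\lambda/16\le\mathcal E(h)-\varepsilon\lambda/32.$$
In both cases $\mathcal E(h')\le\max\{\varepsilon,\ \mathcal E(h)-\varepsilon\lambda/32\}$. Initially $\mathcal E\le1$, and there are at least $32/(\varepsilon\lambda)$ rounds. This proves the first claim.

*Independent features are never selected.* Assume inductively that $h$ depends only on $X_S$. Within each stratum, $X_{S^c}$ is then still independent of $(X_S,Y)$. For any $A$ with $|A|\le r$, put $A'=A\cap S$. We have
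$$c_A(\theta)=c_{A'}(\theta_{A'})\;Q(X_{A\setminus S}\le\theta_{A\setminus S}),$$
and so $|\hat c_A(\theta)|\le|\hat c_{A'}(\theta_{A'})|+2\Delta$. Both empirical covariances are at most $1/2$ in absolute value, which gives
$$\mathrm{HSIC}_{\hat Q}(A)\le\mathrm{HSIC}_{\hat Q}(A')+2\Delta.$$
If $A\ne A'$, the penalty in step 3 makes $A'$ strictly preferable to $A$. This completes the induction. ■

In Models A and B, the first claim implies
$$\mathbb E\big(\mathbb E[Y\mid X]-\mathbb E[Y\mid X_T]\big)^2\le\varepsilon.$$
The selected features thus retain almost all the predictive information, whichever learner is subsequently applied to them. For separable classes, $\mathrm{sign}\,h$ has classification error at most $\varepsilon$. The second claim permits arbitrary dependence among the features in $S$.

## 6. Limits on the Block Size

The following examples concern exact independence. They apply to every criterion that measures the dependence between the label and a block, not just to HSIC.

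### 6.1 Logarithmic Blocks Are Necessary

**Proposition 7 (Parity)** *For each $q\le d$, there is a distribution that satisfies Model A with $B=2^q$ and Model B with $s=2^q$ and $B=4^q$, for which $Y$ is a balanced $\pm1$ label independent of every set of fewer than $q$ features.*

**Proof** Take $X$ uniform on $\{\pm1\}^d$ and $Y=X_1\cdots X_q$. On each of the first $q$ features use $k_l(u,u')=2^{-(u-u')^2/4}$. The function $2k_l(1,\cdot)-2k_l(-1,\cdot)$ equals $u$ on $\{\pm1\}$ and has norm 2. The product of these $q$ functions has the required norm and expansion. ■

In particular, an algorithm for Model A with running time polynomial in $d$ and $B$ would learn parities of $\log d$ bits under random label noise in polynomial time. No such algorithm is known, and statistical query algorithms cannot achieve this (Blum et al., 1994).

### 6.2 Arbitrary Label Errors Force Much Larger Blocks

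The assumptions in Models A and B cannot simply be dropped. The next statement restates the approximate degree bound of Nisan and Szegedy (1994), through the duality used by Bogdanov et al. (2016).

**Proposition 8 (Misspecified Labels)** *For every $t$ and $\vartheta\in(0,1/4]$, there are a distribution on $\{0,1\}^t\times\{\pm1\}$ with balanced labels, a Gaussian kernel, and $f^*=f-1$ with $\|f\|=2$, such that*

1. *$|f^*|\ge1/2$ on $\{0,1\}^t$, $\Pr(\mathrm{sign}f^*(X)\ne Y)\le\vartheta$, and $\mathbb E(Y-f^*(X))^2\le5\vartheta$;*
2. *$Y$ is independent of every set of fewer than $\sqrt{\vartheta t/2}$ features.*

**Proof** Let $q$ be the largest integer below $\sqrt{\vartheta t/2}$. Let $e_q$ be the smallest uniform error with which a polynomial of degree $q$ approximates $1\{x=0\}$ on the cube. We claim that $e_q\ge1/2-\vartheta$.

Otherwise, symmetrization gives a univariate polynomial $p$ of degree at most $q$, with values in $[-1/2,3/2]$ on $\{0,\dots,t\}$ and with $p(0)-p(1)>2\vartheta$. A polynomial whose values on these integers lie in an interval of length $\Omega$, and whose derivative somewhere in $[0,t]$ has magnitude at least $a$, has degree at least $\sqrt{at/(a+\Omega)}$ (Nisan and Szegedy, 1994). Taking $a=2\vartheta$ and $\Omega=2$ gives a contradiction.

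By linear programming duality, there is a function $\psi$ on the cube that is orthogonal to all polynomials of degree $q$, with $\sum_x|\psi(x)|=1$ and $\psi(0)=e_q$. Draw $X$ from $|\psi|$ and set $Y=\mathrm{sign}\,\psi(X)$. Orthogonality makes $Y$ balanced and gives the second claim.

The rule that predicts $+1$ exactly at $x=0$ has error $1/2-e_q\le\vartheta$. Take $k(x,x')=\vartheta^{|x-x'|^2}$ and $f=2k(0,\cdot)$. Then $f^*$ is within $2\vartheta$ of this rule, and its squared error is at most $4\vartheta+4\vartheta^2\le5\vartheta$. ■

With $\vartheta=1/10$, the benchmark beats every constant by at least $1/2$, yet no block of fewer than $\sqrt{t/20}$ features shows any dependence. Together with Theorem 5, this identifies the block size in Model C as $\Theta(\sqrt t)$, for fixed $B\ge2$ and fixed $\varepsilon\le1/2$. This is a statement about blocks, and is not a lower bound on the running time of arbitrary algorithms.

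## 7. Connections to Other Approaches

We now relate the results to earlier work and identify the ingredients that we have borrowed.

### 7.1 Nonlinear Feature Selection

Weston et al. (2000) and Guyon et al. (2002) select features for support vector machines by local or greedy search. Model A expresses the premise that some feature subset gives a large margin. Conditional covariance criteria identify sufficient features when they are optimized globally (Chen et al., 2017). The statistical results of Comminges and Dalalyan (2012) and Beretta et al. (2025) also use a search over subsets.

Guarantees for efficient procedures impose conditions on how dependence appears. For example, Azadkia and Chatterjee (2021) and Huang et al. (2022) assume that every insufficient set can be improved appreciably by adding one feature. Liu and Ruan (2020) combine a kernel-type dependence objective with reweighting, and obtain recovery results under conditions on the signals. Theorem 5 *derives* a condition of this kind, for blocks, from the kernel model. We know of no earlier quasi-polynomial algorithm for Model A or B that places no restriction on the features and bandwidths.

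### 7.2 Decision Trees and Conjunctions

For binary features and an infinitely narrow kernel, an expansion with $s$ terms is a decision tree with at most $st+1$ leaves. Ehrenfeucht and Haussler (1989) learn noiseless decision trees in quasi-polynomial time under every distribution. Theorem 6 may be viewed as a counterpart of their result for kernel machines on real features. Here the terms overlap, and no single feature need identify the nearby center.

It is essential that all centers share one kernel. If each could choose its own features, the model would include formulas in disjunctive normal form. Their threshold degree can be polynomial in their size (Minsky and Papert, 1969), and the classical distribution-free algorithm for them takes time $2^{\tilde O(d^{1/3})}$ (Klivans and Servedio, 2004). The shared metric enters our proof through (7). The bound for Model C follows the approach to agnostic learning of conjunctions in Kalai et al. (2008).

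### 7.3 Polynomial Approximation

When the data have small diameter in the kernel metric, the kernel can be replaced by a polynomial of low degree. The degree required grows polynomially with the diameter (Aggarwal and Alman, 2022). Theorem 4 removes this dependence by approximating only near the centers.

The random isolation in Lemma 3 comes from Valiant and Vazirani (1986) and from the probabilistic polynomials of Beigel et al. (1991) and Tarui (1993). Pairing an approximation with a low degree bound on its error is an idea familiar from Braverman (2010). The additional work here is to carry out isolation uniformly on whole balls, with scores that need not be near 0 or 1, and to make the error bound small against the decay of the kernel.

### 7.4 Boosting

Algorithm 1 splits and merges level sets, as do the boosting methods of Mansour and McAllester (2002), Kalai (2004) and Globus-Harris et al. (2023). Its convergence proof is an adaptation of theirs. Those methods assume a weak learning condition on subpopulations. Theorem 5 establishes such a condition for the models of Section 1.1.

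## 8. Conclusion

If a Gaussian or Laplace machine with unknown features separates the classes with inverse polynomial margin, or represents the regression function with polynomially many terms and polynomial total weight, then interactions of polylogarithmic order suffice to learn the label. Greedy dependence maximization over such interactions gives a quasi-polynomial feature selector for every distribution of the features.

Three questions remain open. The block size in Models A and B lies between the first and the eleventh power of a logarithm. For general dependent features we select quasi-polynomially many of them, and we do not know whether polynomially many can be found equally fast. Finally, when a noisy regression function is only known to have bounded kernel norm, with no finite expansion, we obtain just the bound of Model C.
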